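\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\DM}{DM}
\DeclareMathOperator{\LM}{LM}
\newcommand\K{\mathbb{K}}
\newcommand\Mon{\langle X\rangle}
\newcommand\RX{R\langle X\rangle}
\newcommand\KX{\K\langle X\rangle}
\newcommand\rewTrans{\overset{*}{\to}}

\title{A direct proof of the compatible rewriting theorem for
noncommutative polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note simplifies the argument by which rewriting of noncommutative
polynomials proves operator identities. Chenavier, Hofstadler, Raab, and
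Regensburger showed that a polynomial which rewrites to zero can be derived
in a way that respects domains and codomains, provided that the polynomial
and the choice of divisor monomials are compatible with a labelled quiver.
We prove their theorem, in its original generality, by one inclusion between
binary relations. The proof never examines whether an intermediate polynomial
is compatible. Its only prerequisite is that paths can be cut and
concatenated. The same inclusion yields the ideal membership criterion for
uniformly compatible polynomials and, over a field, the correctness of the
compatible completion procedure.
\end{abstract}

\section{Introduction}

An identity between linear operators becomes a noncommutative polynomial when
each basic operator is replaced by a letter. One then tries to derive the
polynomial $f$ of a claim from the set $G$ of polynomials of the assumptions.
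Any two polynomials can be added and multiplied, while operators between
different spaces cannot. A derivation therefore needs a justification before
it says anything about operators.

Raab, Regensburger, and Hossein Poor~\cite{RRH} record the spaces and operators
in a labelled quiver $Q$. Polynomials that can be read as operators are called
compatible with $Q$, and those with a derivation that can be read in this way
are called $Q$-consequences of $G$. Chenavier, Hofstadler, Raab, and
Regensburger~\cite{CHRR} extended this framework to assumptions whose monomials
need not all admit the same domains and codomains. Their main result,
\cite[Theorem~3]{CHRR}, concerns rewriting in which a monomial $m$ of
$g\in G$ serves as a divisor only if all of $g$ makes sense wherever $m$ does.
It states that a compatible polynomial which rewrites to zero under this
restriction is a $Q$-consequence of $G$.

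The proof in~\cite{CHRR} is the only earlier one that we know. It shows that
every intermediate polynomial keeps the domains and codomains of $f$, and then
converts this invariant into the condition required of a $Q$-consequence. This
takes four auxiliary statements, namely Lemmas~1, 2, and~4 and Proposition~1
there. In Section~\ref{sec:rewriting}, we do without the invariant and the
conversion. A monomial that gets rewritten must come from $f$ or from an
earlier step, and the required condition passes directly from that origin to
the present step. The later sections are applications and are not needed for
this proof. Section~\ref{sec:chains} applies the argument to representations
that are not given by rewriting, Section~\ref{sec:realizations} passes to
operators, and Section~\ref{sec:completion} treats completion.

The ingredients are known. Formula~\eqref{eq:mult} below is the usual
transition morphism of a nondeterministic automaton, and it appears in the
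proof of \cite[Lemma~11]{RRH}. Exchanging a subpath is the idea of
\cite[Lemma~2]{CHRR}, and \cite[Remark~4]{CHRR} observes that inclusion of
signatures respects multiplication of monomials. Bounding the monomials of a
reduction in a multiplicative partial order is familiar from Bergman's diamond
lemma~\cite{Bergman}. What we add is the way of combining these facts that
avoids the intermediate polynomials.

When each letter has a single domain and codomain, Helton, Stankus, and
Wavrik~\cite[Theorem~25]{HSW} already observed that Buchberger's procedure
preserves compatibility. First-order operator statements are reduced to ideal
membership in~\cite{HRR}. Related questions arise in order-sorted
rewriting~\cite[Section~10.7]{Goguen} and in the untyping theorems of
Pous~\cite{Pous}. No result from the literature is used in our proofs.

The following small example will accompany the definitions and proofs.

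\begin{example}\label{ex:operators}
Let $P\colon U\to W$ be a linear map with a left inverse $L$. Let $D_U$ and
$D_W$ be endomorphisms of $U$ and $W$ with $D_WP=PD_U$. The claim is that
$LD_WP=D_U$.
\end{example}

\section{Preliminaries}
\label{sec:prelim}

This section states the definitions of~\cite{CHRR,RRH} in the notation of
binary relations.

Let $R$ be a commutative ring with unit and let $X$ be a set. The words over
$X$, including the empty word $1$, are called monomials and form the monoid
$\Mon$. Their $R$-linear combinations form the free algebra $\RX$. We write
$\supp(f)$ for the set of monomials with nonzero coefficient in $f$.

A \emph{labelled quiver} $Q$ is a directed multigraph, possibly infinite, in
which each edge carries a label from $X$. Different edges may have the same
label. We denote the vertex set by $V$. The label of a path is the word formed
by the labels of its edges, written from right to left. At each vertex there
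is an empty path, with label $1$.

\begin{definition}
The sets of \emph{signatures} of $m\in\Mon$ and $f\in\RX$ are
\begin{align*}
\sigma(m)&:=\{(u,v)\in V\times V\mid
             \text{some path from $u$ to $v$ has label $m$}\},\\
\sigma(f)&:=\bigcap_{m\in\supp(f)}\sigma(m),
\end{align*}
with $\sigma(0)=V\times V$. We call $f$ \emph{compatible} with $Q$ if
$\sigma(f)\neq\emptyset$.
\end{definition}

Relations $S,T\subseteq V\times V$ are composed in the same order as maps:
\[
ST:=\{(u,v)\mid (u,u')\in T\text{ and }(u',v)\in S\text{ for some }u'\in V\}.
\]
This product is associative, preserves inclusions, and has the diagonal
$\sigma(1)$ as its unit. A path with label $ab$ is the same thing as a path
with label $b$ followed by a path with label $a$. Hence
\begin{equation}\label{eq:mult}
\sigma(ab)=\sigma(a)\sigma(b)\qquad\text{for all }a,b\in\Mon.
\end{equation}

\begin{definition}\label{def:consequence}
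A compatible polynomial $f$ is a \emph{$Q$-consequence} of $G\subseteq\RX$ if
it is a finite, possibly empty, sum $\sum_i a_ig_ib_i$ with $g_i\in G$ and
$a_i,b_i\in\RX$ such that
\begin{equation}\label{eq:consequence}
\sigma(f)\subseteq\sigma(a_i)\sigma(g_i)\sigma(b_i)\qquad\text{for all }i.
\end{equation}
\end{definition}

Written out, \eqref{eq:consequence} asks, for each $(u,v)\in\sigma(f)$, for
vertices $u_i,v_i$ with $(u,u_i)\in\sigma(b_i)$, $(u_i,v_i)\in\sigma(g_i)$, and
$(v_i,v)\in\sigma(a_i)$. So this is exactly \cite[Definition~2]{CHRR}. In
particular, one representation of $f$ has to serve for all its signatures.

\begin{example}\label{ex:quiver}
In Example~\ref{ex:operators}, we use the letter $d$ for both $D_U$ and $D_W$.
The quiver is
\begin{center}
\begin{tikzcd}[column sep=large]
v_1 \ar[loop left, "d"] \ar[r, bend left, "p"] &
v_2 \ar[l, bend left, "\ell"] \ar[loop right, "d"]
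\end{tikzcd}
\end{center}
The assumptions are $g_1=dp-pd$ and $g_2=\ell p-1$, and the claim is
$f=\ell dp-d$. We find
\[
\sigma(g_1)=\sigma(dp)=\sigma(pd)=\{(v_1,v_2)\},\qquad
\sigma(f)=\sigma(g_2)=\sigma(\ell p)=\{(v_1,v_1)\}.
\]
The monomial $1$ of $g_2$ has the additional signature $(v_2,v_2)$.
\end{example}

\section{Compatible rewriting}
\label{sec:rewriting}

We now recall the rewriting relation of \cite[Definitions~5 and~6]{CHRR} and
prove the main theorem.

\begin{definition}
A \emph{choice of divisor monomials} for $G\subseteq\RX$ assigns to each
$g\in G$ a set $\DM(g)\subseteq\supp(g)$.
\begin{enumerate}
\item A \emph{rewriting step} is $f\to_{G,\DM}f+\lambda agb$, where
$\lambda\in R$, $a,b\in\Mon$, $g\in G$, and $amb\in\supp(f)$ for some
$m\in\DM(g)$. We write $\rewTrans_{G,\DM}$ for finitely many steps, possibly
none.
\item We call $\DM$ \emph{compatible} with $Q$ if $\sigma(m)=\sigma(g)$
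whenever $g\in G$ and $m\in\DM(g)$.
\end{enumerate}
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{CHRR}}]\label{thm:main}
Let $\DM$ be a choice of divisor monomials for $G\subseteq\RX$, and let
$f\rewTrans_{G,\DM}0$. If $Q$ is any labelled quiver with which $\DM$ is
compatible, then $f$ is a $Q$-consequence of $G$ if and only if $f$ is
compatible with $Q$.
\end{theorem}

\begin{proof}
Compatibility is part of Definition~\ref{def:consequence}, so we only have to
find a representation satisfying~\eqref{eq:consequence}. Let step
$i=1,\dots,n$ act on the monomial $a_im_ib_i$, with $m_i\in\DM(g_i)$, and add
$\lambda_ia_ig_ib_i$. Put $(a_0,g_0,b_0):=(1,f,1)$ and
$T_i:=\sigma(a_i)\sigma(g_i)\sigma(b_i)$.

Step $i$ is applied to a linear combination of the $a_jg_jb_j$ with $j<i$.
Hence $a_im_ib_i=a_jwb_j$ for some $j<i$ and some $w\in\supp(g_j)$. Since
$\sigma(g_j)\subseteq\sigma(w)$ and $\sigma(m_i)=\sigma(g_i)$,
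formula~\eqref{eq:mult} gives
\begin{equation}\label{eq:key}
T_j\subseteq\sigma(a_jwb_j)=\sigma(a_im_ib_i)=T_i.
\end{equation}
By induction, every $T_i$ contains $T_0=\sigma(f)$. As
$\sigma(-\lambda_ia_i)\supseteq\sigma(a_i)$, the representation
$f=\sum_{i=1}^n(-\lambda_ia_i)g_ib_i$ satisfies~\eqref{eq:consequence}.
\end{proof}

\begin{example}\label{ex:rewriting}
In Example~\ref{ex:quiver}, the choice $\DM(g_1)=\{dp\}$,
$\DM(g_2)=\{\ell p\}$ is compatible. Subtracting first $\ell g_1$ and then
$g_2d$ gives $f\to\ell pd-d\to0$. The first step acts on $\ell dp$, which comes
from $f$. The second acts on $\ell pd$, which comes from $\ell g_1$. Thus
$T_0\subseteq T_1\subseteq T_2$, and $f=\ell g_1+g_2d$ is a $Q$-consequence of
$\{g_1,g_2\}$.
\end{example}

\section{Chains}
\label{sec:chains}

Inclusion~\eqref{eq:key} involves no coefficients, so it also applies to
representations that do not come from rewriting. In this section, we name the
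property that it uses. We fix $G$ and $\DM$, and we first note that cofactors
can always be taken to be monomials.

\begin{remark}\label{rem:monomial}
A compatible polynomial $f$ is a $Q$-consequence of $G$ if and only if it is an
$R$-linear combination of products $agb$ with $g\in G$, $a,b\in\Mon$, and
$\sigma(f)\subseteq\sigma(a)\sigma(g)\sigma(b)$. Indeed, no signature is lost
by passing from a cofactor to one of its monomials, or from a monomial to a
scalar multiple of it.
\end{remark}

\begin{definition}
A \emph{chain} is a sequence of products $a_ig_ib_i$, $0\leq i\leq n$, with
given factors $a_i,b_i\in\Mon$, $g_0\in\RX$, and $g_1,\dots,g_n\in G$, such
that for each $i\geq1$ there is $m_i\in\DM(g_i)$ for which $a_im_ib_i$ lies in
the support of an earlier member. A \emph{chain from $f$} is one that starts
with $1\cdot f\cdot1$.
\end{definition}

If $\DM$ is compatible with $Q$, then \eqref{eq:key} and the induction
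following it apply unchanged to every chain. They give
\begin{equation}\label{eq:chain}
\sigma(a_0)\sigma(g_0)\sigma(b_0)\subseteq
\sigma(a_i)\sigma(g_i)\sigma(b_i)\qquad\text{for all }i.
\end{equation}
From this we obtain the ideal membership criterion of
\cite[Corollary~17]{RRH} for uniformly compatible polynomials, without turning
ideal membership into a rewriting sequence.

\begin{corollary}\label{cor:uniform}
Assume that $\sigma(m)=\sigma(g)$ for all $g\in G$ and $m\in\supp(g)$. Then
every compatible $f$ in the ideal generated by $G$ is a $Q$-consequence of~$G$.
\end{corollary}

\begin{proof}
Take $\DM(g)=\supp(g)$, and write $f$ as a linear combination of products $agb$
with $g\in G$ and $a,b\in\Mon$. Build a chain from $f$ by appending unused
products as long as one of them shares a monomial with a member of the chain.
The products left over share no monomial with $f$ or with the used ones. So
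their total contribution is zero, and we omit them. Now
apply~\eqref{eq:chain} and Remark~\ref{rem:monomial}.
\end{proof}

In the absence of constant terms, chains capture exactly what holds for all
quivers at once. The quiver that shows this is modelled on Zaretskii's
representation of ordered semigroups by binary relations~\cite{Zaretskii}.

\begin{proposition}\label{prop:sharp}
Assume that $f$ and the elements of $G$ have no constant term, and that
$\DM(g)\neq\emptyset$ for all $g\in G$. Then the following are equivalent.
\begin{enumerate}
\item For some chain from $f$, the polynomial $f$ is an $R$-linear combination
of the members with index $i\geq1$.
\item The polynomial $f$ is a $Q$-consequence of $G$ for every, possibly
infinite, labelled quiver $Q$ with which $f$ and $\DM$ are compatible.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement implies the second by~\eqref{eq:chain} and
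Remark~\ref{rem:monomial}.

For the converse, let $z$ be a new letter and let $V$ be the set of words over
$X\cup\{z\}$. In such a word, we allow $z$ to be replaced by a monomial of $f$,
and a factor $m\in\DM(g)$, $g\in G$, to be replaced by a monomial of $g$. Write
$v\succeq u$ if finitely many replacements, possibly none, turn $v$ into $u$.
This preorder respects concatenation. Let $Q$ have an edge from $u$ to $v$ with
label $x\in X$ whenever $v\succeq xu$. For a nonempty monomial
$w=x_k\cdots x_1$, we then have
\[
\sigma(w)=\{(u,v)\mid v\succeq wu\}.
\]
Here, $\subseteq$ follows by transitivity. For $\supseteq$, take the path
through $u$, $x_1u$, \dots, $x_{k-1}\cdots x_1u$, $v$. As there are no constant
terms, this formula shows that $(1,z)\in\sigma(f)$, and that
$\sigma(m)\subseteq\sigma(w)$ for all $m\in\DM(g)$ and $w\in\supp(g)$. So $f$
and $\DM$ are compatible with $Q$.

By assumption, $f$ has a representation as in Remark~\ref{rem:monomial}. For a
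product $agb$ in it, choose $m\in\DM(g)$. Then
$(1,z)\in\sigma(a)\sigma(g)\sigma(b)=\sigma(amb)$, that is, $z\succeq amb$. The
first replacement on the way from $z$ to $amb$ produces a monomial of $f$. Each
later one turns some $a'm'b'$, with $m'\in\DM(g')$, into a monomial of
$a'g'b'$. Hence $f$, these products $a'g'b'$ in their order, and $agb$ form a
chain. Joining these finitely many chains, with $f$ listed only once, proves
the first statement.
\end{proof}

\section{Realizations}
\label{sec:realizations}

For completeness, we include the passage from $Q$-consequences to operators.
The argument is that of \cite[Theorem~2]{CHRR}.

A \emph{representation} of $Q$ assigns an $R$-module $M_v$ to each vertex $v$,
and an $R$-linear map $M_u\to M_v$ to each edge from $u$ to $v$. Composing
along a path $\gamma$ gives a map $\varphi(\gamma)$, which is the identity if
$\gamma$ is empty. The representation is \emph{consistent} if
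$\varphi(\gamma)$ depends only on the source, target, and label of $\gamma$.
In that case, $f$ has a \emph{realization} $\varphi_{u,v}(f)\colon M_u\to M_v$
for each $(u,v)\in\sigma(f)$. It is obtained by replacing each monomial $w$ of
$f$ by $\varphi(\gamma)$, where $\gamma$ is a path from $u$ to $v$ with label
$w$. The map $\varphi_{u,v}$ is $R$-linear on the span of the labels of such
paths.

\begin{theorem}\label{thm:realizations}
Consider a consistent representation of $Q$ in which every realization of
every element of $G$ vanishes. Then so does every realization of every
$Q$-consequence $f$ of $G$. This applies in particular if
$f\rewTrans_{G,\DM}0$ and both $f$ and $\DM$ are compatible with $Q$.
\end{theorem}

\begin{proof}
Let $(u,v)\in\sigma(f)$, and let $agb$ be a product in a representation of $f$
as in Remark~\ref{rem:monomial}. There are $(u',v')\in\sigma(g)$, a path
$\beta$ from $u$ to $u'$ with label $b$, and a path $\alpha$ from $v'$ to $v$
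with label $a$. Each $w\in\supp(g)$ labels a path $\gamma$ from $u'$ to $v'$,
and then $awb$ labels $\alpha\gamma\beta$. So $\varphi_{u,v}(agb)$ is defined
and equals $\varphi(\alpha)\varphi_{u',v'}(g)\varphi(\beta)=0$. Linearity gives
$\varphi_{u,v}(f)=0$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
In the quiver of Example~\ref{ex:quiver}, a path is determined by its source
and its label. The representation by $P$, $L$, $D_U$, and $D_W$ is therefore
consistent, and Example~\ref{ex:rewriting} proves $LD_WP=D_U$.
\end{example}

\section{Compatible reductions and completion}
\label{sec:completion}

In this section, we deduce the correctness of the completion procedure,
\cite[Theorem~4]{CHRR}. Forming and reducing an $S$-polynomial produces a
chain, so the separate analysis in \cite[Lemma~5]{CHRR} is not needed. We begin
with transitivity, which is \cite[Theorem~1]{CHRR}.

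\begin{lemma}\label{lem:transitive}
If $f$ is a $Q$-consequence of a set $G$ of $Q$-consequences of $F$, then $f$
is a $Q$-consequence of $F$.
\end{lemma}

\begin{proof}
By Remark~\ref{rem:monomial}, express $f$ through products $agb$ with $g\in G$,
and each such $g$ through products $a'g'b'$ with $g'\in F$. After substitution,
\eqref{eq:mult} gives
$\sigma(f)\subseteq\sigma(a)\sigma(g)\sigma(b)\subseteq
\sigma(aa')\sigma(g')\sigma(b'b)$ for every resulting product.
\end{proof}

Now let $R=\K$ be a field. Fix a monomial order, and let the leading monomial
$\LM(g)$ be the only divisor monomial of $g\neq0$. Steps of standard polynomial
reduction are then rewriting steps. A polynomial $g\neq0$ is \emph{$Q$-order
compatible} if $\sigma(\LM(g))=\sigma(g)\neq\emptyset$.

\begin{definition}
Let $g,g'\in G$ and $a,b,a',b'\in\Mon$ satisfy
$m:=a\LM(g)b=a'\LM(g')b'$. Let $h$ be obtained from $agb-\mu a'g'b'$, with
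$\mu\in\K$, by zero or more reduction steps by $G$. If $h$ is $Q$-order
compatible and $\sigma(h)\subseteq\sigma(m)$, then passing from $G$ to
$G\cup\{h\}$ is a \emph{completion step}.
\end{definition}

Procedure~1 of~\cite{CHRR} starts with $G=F$. It adjoins a partially or fully
reduced $S$-polynomial only if these two tests succeed, so it changes $G$ only
by completion steps.

\begin{theorem}\label{thm:completion}
Let $F\subseteq\KX$ consist of $Q$-order compatible polynomials, and let $G$
arise from $F$ by finitely many completion steps. Then the elements of $G$ are
$Q$-order compatible $Q$-consequences of $F$. Moreover, every compatible
polynomial that reduces to zero by $G$ is a $Q$-consequence of $F$.
\end{theorem}

\begin{proof}
The first assertion holds for $G=F$, since $g=1\cdot g\cdot1$. Assume that it
holds for $G$, so that $\DM$ is compatible with $Q$, and let a completion step
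adjoin $h$. The products $agb$ and $a'g'b'$, followed by those used in the
reduction, form a chain. Indeed, $a'\LM(g')b'=m$ occurs in $agb$, and each
reduction step acts on a linear combination of earlier members. The polynomial
$h$ is a linear combination of the members of this chain, it is $Q$-order
compatible, and
\[
\sigma(h)\subseteq\sigma(m)=\sigma(a)\sigma(g)\sigma(b).
\]
By~\eqref{eq:chain} and Remark~\ref{rem:monomial}, $h$ is a $Q$-consequence of
$G$, and by Lemma~\ref{lem:transitive} also of $F$. The second assertion
follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:transitive}.
\end{proof}

\begin{example}
In the running example, take a degree-lexicographic order with $p>d$. The
leading monomials of $g_1$ and $g_2$ are $pd$ and $\ell p$, so $f$ is
irreducible. They overlap in $m=\ell pd$, with $S$-polynomial
$g_2d+\ell g_1=f$. Since $\sigma(\LM(f))=\sigma(f)=\sigma(m)=\{(v_1,v_1)\}$,
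one completion step adjoins $f$.
\end{example}

\section{Summary and discussion}

Both the proof in~\cite{CHRR} and ours are elementary, and both rest on
exchanging a subpath. They differ in what the induction carries.
In~\cite{CHRR}, it carries the signatures of the intermediate polynomials. One
therefore passes from a path to the signatures of $agb$ (Lemma~2), from there
to those of $f+\lambda agb$ (Lemmas~1 and~4), and at the end back to the three
factors $a$, $g$, and $b$ (Proposition~1). Our induction carries the relation
$\sigma(a)\sigma(g)\sigma(b)$, which is already what the conclusion asks about.
Of the four auxiliary statements, only the fact~\eqref{eq:mult} about words
remains.

The resulting inclusion~\eqref{eq:key} needs only a chain. This is why it
covers three situations that were treated by separate arguments
in~\cite{CHRR,RRH}: compatible rewriting to zero, ideal membership for
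uniformly compatible generators, and reduced $S$-polynomials in compatible
completion. By Proposition~\ref{prop:sharp}, if there are no constant terms and
each generator has a divisor monomial, a chain is also necessary for the
conclusion to hold for all quivers compatible with $f$ and $\DM$.

\end{document}
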